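# THE FIRST CENTER SUFFICES: A SHORT PROOF FOR ONLINE CLUSTERING WITH STOCHASTIC ARRIVALS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recent paper shows that online $k$-center and $k$-median without recourse admit constant approximations with $(1+\epsilon)k$ centers in expectation, given stochastic arrivals and an estimate of the expected optimal cost. We give short, self-contained proofs of both theorems at full strength. The $k$-median algorithm is Meyerson's rule. Earlier analyses wait for a specially selected opening in each optimal cluster and pay separately for the openings before it. We simply use the first center opened in the cluster. It is distributed like a $k$-median++ sample, and one inequality for pairs of points bounds all later openings. For $k$-center, a radius proportional to the number of open centers removes the need for phases and tail bounds.

## 1 INTRODUCTION

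In online $k$-clustering without recourse, each arriving point must become a center or join an existing one, and the decision is final. With only $k$ centers, no bounded competitive ratio is possible against an adversary (Liberty et al., 2016). *Online Clustering with Stochastic Arrivals* (Anonymous, 2026), which we call the source paper, shows that a few additional centers suffice on stochastic inputs. Its algorithms need only an estimate $\widehat\mu$ of the expected optimal cost $\mu$.

Most of the work concerns $k$-median. The algorithm is that of Meyerson (2001): open each point with probability proportional to its distance from the current centers, capped at one. The task is to show that, in random order, this opens little more than one center per optimal cluster. The analyses we know all wait for a well-placed opening, or *anchor*, selected in one of three ways.

- **Close points.** Meyerson (2001) and the source paper split each cluster into close and far points. They bound the wait for a close center, and then charge far points to close ones.
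- **Balanced openings.** Kaplan et al. (2023) flip an auxiliary coin to disregard some openings, so that the first remaining one favors points near the optimal center.
- **Certified openings.** Huang & Jiang (2026), followed by Grandoni et al. (2026), retain only the openings forced by a triangle-inequality lower bound on the opening probability. These also favor points near the optimal center.

The obvious anchor is the first center opened in the cluster, since there are no earlier openings to pay for. Kaplan et al. (2023, Section 3) and Huang & Jiang (2026, footnote 2) both consider it and set it aside, because it can be biased toward far points. We show that the bias is harmless. A later point can use the anchor *or the centers that preceded it*, and keeping both options in the estimate offsets the bias.

### 1.1 Our Contributions

Both algorithms have a single parameter $f>0$, and both proofs follow one plan. The cost is at most $f$ per center. At most $k$ centers are the first in their optimal cluster, so it remains to count the others.

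**$k$-Center.** We replace the source paper's geometric sequence of radii with a linear one.

**Theorem 1 (Informal $k$-center).** *On every input, a deterministic online algorithm opens at most $k+2\,\mathrm{OPT}/f$ centers and has cost at most $kf+2\,\mathrm{OPT}$.*

**$k$-Median.** Here we keep the source paper's algorithm and replace its analysis.

**Theorem 2 (Informal $k$-median).** *On exchangeable inputs, Meyerson's rule opens at most $k+3\mu/f$ centers and has cost at most $kf+3\mu$, both in expectation.*

Setting $f=\widehat\mu/(\epsilon^2k)$ gives Theorems 3 and 6 of the source paper, with smaller bounds on both the cost and the number of centers. Neither algorithm uses the length of the input.

**Discussion.** The shortest earlier route to Theorem 2 that we know is Lemmas 3.2 and 3.3 of Grandoni et al. (2026), specialized to one batch. That argument defines certified openings through a coupling and charges the uncertified ones to the optimum. It then computes the law of the first certified point and applies Chebyshev's sum inequality to bound the later certified ones.

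Our proof computes the law of the first actual center and sums one pointwise inequality. It needs no coupling, no second kind of opening and no correlation inequality, and it reaches the same constant 3.

For $k$-median, the contribution is the proof and not the bound. The longer analyses of Kaplan et al. (2023) and Huang & Jiang (2026) give 2 in place of 3. This matters for tight facility location ratios, but not for the source paper's theorem.

### 1.2 Related Work

**Random-Order Facility Location.** Analyzing one optimal cluster at a time, and comparing connection cost with opening probability, are both due to Meyerson (2001). The passage from exchangeable inputs to random order and the choice of $f$ follow the source paper. Huang & Jiang (2026) also give a deterministic rule with a simple analysis anchored at each cluster's first *arrival*. That rule needs the input length in advance, which the source paper's algorithms do not.

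**Seeding by Distance Sampling.** Arthur & Vassilvitskii (2007) showed that a point drawn from an optimal cluster by $k$-means++ sampling, together with the existing centers, serves that cluster within a constant factor in expectation. They also treat other powers of the distance. The idea of keeping the minimum of the old and new distances is theirs, and our inequality (2) is a pointwise form of their lemma for truncated distances. Makarychev et al. (2020) sharpened the $k$-means lemma by working with pairs of points. See Kaplan & Naori (2026) for recent work on $k$-median++.

We claim no novelty for the sampling estimate, which we prove in full. Our observation is that it applies directly to Meyerson's first opening in a cluster and replaces the rest of the analysis.

**Threshold Rules for $k$-Center.** Two points of one optimal cluster are within distance $2\,\mathrm{OPT}$. This fact underlies the algorithms of Gonzalez (1985), Hochbaum & Shmoys (1985) and the source paper, as well as ours.

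## 2 Model and Preliminaries

A sequence $X=(X_1,\dots,X_n)$ of points in a finite metric space $(\mathcal X,d)$ is drawn from a distribution $\mathcal D$ and revealed in order. At step $i$, the algorithm either adds $X_i$ to its set of centers $C$ or assigns it to a center already in $C$. Centers and assignments never change. A center pays zero, and every other point pays the distance to its assigned center. The cost, written $\mathrm{Cost}$, is the largest payment for $k$-center and the sum of payments for $k$-median.

Let $\mathrm{OPT}(X)$ be the least offline cost with at most $k$ centers. Our proofs apply whether these centers must be input points or may lie anywhere in $\mathcal X$. Put $\mu=\mathbb E[\mathrm{OPT}(X)]$. The algorithm receives $k$, $\epsilon$ and an arbitrary estimate $\widehat\mu>0$. It is *$(\alpha,\beta)$-competitive* if

$$\mathbb E[\mathrm{Cost}]\le\alpha\mu\qquad\text{and}\qquad\mathbb E[|C|]\le\beta k.$$

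We assume $\mu>0$ when dividing by it. The distribution $\mathcal D$ is *exchangeable* if permuting the coordinates of $X$ preserves its law.

Write $d(x,C)=\min_{c\in C}d(x,c)$, with $d(x,\emptyset)=\infty$. Given a partition of the input into optimal clusters, call one of the algorithm's centers *extra* if an earlier center belongs to the same cluster. At most $k$ centers are not extra.

## 3 Online $k$-Center Under Arbitrary Distributions

**Theorem 3.** *Let $\epsilon\in(0,1/2]$ and $f=\widehat\mu/(\epsilon^2k)$. For every distribution $\mathcal D$, Algorithm 1 is $(\alpha,\beta)$-competitive for $k$-center with*

$$\alpha=2+\frac{\widehat\mu}{\epsilon^2\mu}\le\frac1{\epsilon^2}\Big(1+\frac{\widehat\mu}{\mu}\Big),\qquad \beta=1+2\epsilon^2\frac{\mu}{\widehat\mu}\le1+\frac{\epsilon}{1-\epsilon}\cdot\frac{\mu}{\widehat\mu}.$$

The right-hand sides are the bounds in Theorem 3 of the source paper.

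> **Algorithm 1: Linear radius.** Start with $C=\emptyset$. When $X_i$ arrives, open it if $d(X_i,C)>f\,|C|$. Otherwise assign it to a nearest center.

Once the radius reaches the diameter of the optimal clusters, no more extra centers can open.

**Lemma 4.** *On every input $X$, Algorithm 1 opens at most $2\,\mathrm{OPT}(X)/f$ extra centers.*

*Proof.* Suppose an extra center opens when $|C|=j$. It is within $2\,\mathrm{OPT}(X)$ of an earlier center in its cluster, and farther than $fj$ from every earlier center. Hence $1\le j<2\,\mathrm{OPT}(X)/f$. Each integer $j$ accounts for at most one opening. □

*Proof of Theorem 3.* By Lemma 4, the final set of centers satisfies $|C|\le k+2\,\mathrm{OPT}(X)/f$. Every point pays at most $f|C|\le kf+2\,\mathrm{OPT}(X)$. Take expectations and substitute $f$. The two comparisons in the statement hold because $\epsilon\le1/2$. □

## 4 Online $k$-Median Under Exchangeable Distributions

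**Theorem 5.** *Let $\epsilon\in(0,1/2]$ and $f=\widehat\mu/(\epsilon^2k)$. For every exchangeable $\mathcal D$, Algorithm 2 is $(\alpha,\beta)$-competitive for $k$-median with*

$$\alpha=\frac1{\epsilon^2}\Big(\frac{\widehat\mu}{\mu}+3\epsilon^2\Big),\qquad\beta=1+3\epsilon^2\frac{\mu}{\widehat\mu}.$$

This implies Theorem 6 of the source paper, which gives $\alpha=\epsilon^{-2}\big((1+O(\epsilon))\widehat\mu/\mu+O(\epsilon)\big)$ and $\beta=1+O(\epsilon)\mu/\widehat\mu+O(\epsilon)$ for the same algorithm.

> **Algorithm 2: Meyerson's rule.** Start with $C=\emptyset$. When $X_i$ arrives, open it with probability $\min\{1,d(X_i,C)/f\}$, using a fresh coin. Otherwise assign it to a nearest center.

Again it suffices to count extra centers. We treat repeated points as distinct labeled copies.

**Lemma 6.** *Run Algorithm 2 on a fixed multiset in uniformly random order. Let $S$ be a cluster of a fixed optimal solution, with center $c^*$. The expected number of extra centers in $S$ is at most $\frac3f\sum_{x\in S}d(x,c^*)$.*

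We first deduce the theorem.

*Proof of Theorem 5.* Condition on the multiset of arrivals and fix an optimal solution for it. By exchangeability, the order is uniformly random. Summing Lemma 6 over the clusters and then averaging over the multiset gives

$$\mathbb E[|C|]\le k+3\mu/f.$$

Next, condition on $X_i$ and on the steps before it, and let $p_i$ be its opening probability. If $p_i=1$, the point pays nothing. Otherwise it pays at most its distance to the current centers, which is $fp_i$. Therefore

$$\mathbb E[\mathrm{Cost}]\le f\sum_{i=1}^n\mathbb E[p_i]=f\,\mathbb E[|C|]\le kf+3\mu.$$

Substituting $f$ gives $\alpha$ and $\beta$. □

### 4.1 Establishing Lemma 6

*Proof.* Rescale distances so that $f=1$, and put $r(x)=d(x,c^*)$. For a function $h$ and a set $A$, write $h(A)=\sum_{x\in A}h(x)$.

If no point of $S$ opens, then $S$ has no extra centers. Otherwise, condition on the step $t$ at which the first center in $S$ opens, and on all arrivals and decisions before step $t$. This fixes the set $C_0$ of centers opened before step $t$, and the set $A\subseteq S$ of points arriving at step $t$ or later. Put $p(x)=\min\{1,d(x,C_0)\}$.

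Given only the first $t-1$ steps, each $x\in A$ arrives next and opens with probability $p(x)/(n-t+1)$. So under our conditioning, the first center in $S$ is $x$ with probability $p(x)/p(A)$.

Once $x$ opens, every other $y\in A$ finds both $C_0$ and $x$ available when it arrives. It therefore opens with probability at most $\min\{p(y),d(x,y)\}$. Thus the conditional expected number of extra centers in $S$ is at most

$$\frac1{p(A)}\sum_{x,y\in A}p(x)\min\{p(y),d(x,y)\}.\tag{1}$$

Fix $x,y\in A$ and let $\delta=d(x,y)$. The summand is at most $p(x)\delta$. The triangle inequality gives $p(x)\le p(y)+\delta$, which also holds when $C_0=\emptyset$ and $p\equiv1$. So the summand is also at most $(p(y)+\delta)\min\{p(y),\delta\}\le2p(y)\delta$. Combining these two bounds with $\delta\le r(y)+r(x)$ gives

$$p(x)\min\{p(y),\delta\}\;\le\;\min\{p(x),2p(y)\}\,\delta\;\le\;p(x)\,r(y)+2\,p(y)\,r(x).\tag{2}$$

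The right-hand side sums over $x,y\in A$ to $3\,p(A)\,r(A)$. Hence (1) is at most $3r(A)\le3r(S)$. Averaging over the conditioning proves the lemma. □

## REFERENCES

Anonymous. Online clustering with stochastic arrivals. Manuscript under review for ICLR 2027, 2026.

David Arthur and Sergei Vassilvitskii. k-means++: The advantages of careful seeding. In *SODA*, 2007.

Teofilo F. Gonzalez. Clustering to minimize the maximum intercluster distance. *Theoretical Computer Science*, 38:293–306, 1985.

Fabrizio Grandoni, Stefano Leonardi, and Matteo Russo. Metric facility location under batched random order. arXiv:2611.04920, 2026.

Dorit S. Hochbaum and David B. Shmoys. A best possible heuristic for the k-center problem. *Mathematics of Operations Research*, 10(2):180–184, 1985.

Yichen Huang and Shaofeng H.-C. Jiang. The power of arrival times in random-order online facility location. arXiv:2607.10564, 2026.

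Haim Kaplan and David Naori. Tight bounds for k-median++ and improved bounds for k-means++. arXiv:2611.18544, 2026.

Haim Kaplan, David Naori, and Danny Raz. Almost tight bounds for online facility location in the random-order model. In *SODA*, 2023. arXiv:2207.08783.

Edo Liberty, Ram Sriharsha, and Maxim Sviridenko. An algorithm for online k-means clustering. In *ALENEX*, pp. 81–89, 2016.

Konstantin Makarychev, Aravind Reddy, and Liren Shan. Improved guarantees for k-means++ and k-means++ parallel. In *NeurIPS*, 2020.

Adam Meyerson. Online facility location. In *FOCS*, pp. 426–431, 2001.
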